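# A Short Proof of Early-Stage Backdoor Loss Dynamics via Monotone Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhou and Pan showed that, early in the training of a one-hidden-layer ReLU network, one step of stochastic gradient descent (SGD) on a clean or poisoned example lowers that group's loss by an amount determined by a *frozen-gate signal*. Their proof estimates the probability of gate flips and then uses it to control two separate errors, a ReLU residual and the drift of the tangent kernel. We give a proof in which neither error appears. A neuron's exact contribution to the loss decrease and its frozen contribution lie between the same two threshold functions of its initial weight. The theorem then follows from one bound on a Gaussian density. The horizon and the error rate are unchanged, the constant is explicit, and the bound holds for the mean absolute error over initialization.

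## 1 Introduction

A backdoor attack stamps a trigger on a few training examples and relabels them, and networks often fit these examples unusually fast. Cheng, Zhou and Pan [4] explain this with a quantity $h_z$ computed from the initial ReLU gates, where $z$ indexes the clean and poisoned groups. Their main result [4, Theorem 1] is that an early SGD step of size $\eta$ on group $z$ lowers that group's loss by $\eta h_z$ on average, up to an error of order $(t+1)\eta^2B^3/(\sigma_w\sqrt k)$.

The proof in [4] expands the network around the current iterate. This creates a residual, from gates that change during the step, and a time-dependent kernel, which must be compared with the initial one. Neither object occurs in the statement, which raises a question: *can the loss decrease be compared with its frozen value directly?*

**Our perspective.** It can, because a gate is a monotone function of its pre-activation. Moving a weight by at most $r$ changes a gate no more than moving its threshold by $r$. Such two-sided bounds survive multiplication and pass to intermediate values, and these are the only operations by which gates enter one SGD step. One pair of inequalities therefore accounts for the whole error.

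**Related work.** Three lines of work are relevant. First, [4] contains the theorem and the only earlier proof known to us. Second, Li and Liang [6] and Du et al. [5] showed that few neurons start close to an activation boundary; our Gaussian estimate is the one in [5, Lemma 3.2]. Third, exact expressions for a finite step through chord slopes or averaged Jacobians were used by Allen-Zhu, Li and Song [1] and by Oymak and Soltanolkotabi [7, 8]. We claim neither tool as new. What we add is the monotone comparison that joins them and makes the error decomposition unnecessary. Appendix C gives a detailed comparison.

**Contributions.**

- We prove the main theorem of [4] from scratch, using one deterministic inequality and one Gaussian estimate. The entire proof is Appendices A.1 and A.2.
- We make the conditioning in the theorem explicit. We also cover evaluation inputs of unbounded norm, which the original argument does not treat.

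## 2 Setup and Conditioning Conventions

The model and hypotheses are those of [4].

**Data model.** Let $y$ be uniform on $\{\pm1\}$, $z\sim\mathrm{Bernoulli}(\alpha)$ and $\boldsymbol\xi\sim\mathcal N(0,\sigma^2\mathbf I_d)$, all independent. Fix a target label $\widetilde y\in\{\pm1\}$, orthonormal directions $\mathbf u_{\rm s},\mathbf u_{\rm tr}$ and strengths $\mu_{\rm s},\mu_{\rm tr}>0$. An example is

$$\mathbf x=y\mu_{\rm s}\mathbf u_{\rm s}+z\widetilde y\mu_{\rm tr}\mathbf u_{\rm tr}+\boldsymbol\xi,\qquad \widehat y=(1-z)y+z\widetilde y .$$

The training set consists of $N$ independent examples. For $\delta\in(0,1)$, let $\mathcal E_B$ be the event that every training input has norm at most

$$B\triangleq\mu_{\rm s}+\mu_{\rm tr}+\sigma\big(\sqrt d+\sqrt{2\log(4N/\delta)}\big).$$

Write $P_z$ for the law of $(\mathbf x,\widehat y)$ in group $z$, and $Q_z$ for $P_z$ conditioned on $\|\mathbf x\|\le B$.

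**Training setup.** At iteration $s$, the network, its hinge loss and its gates are

$$f_s(\mathbf x)=\frac1{\sqrt k}\sum_{j=1}^k v_j\,\mathrm{ReLU}(\mathbf x^\top\mathbf w_j^s),\qquad \ell_s(\mathbf x,\widehat y)=\max\{0,1-\widehat yf_s(\mathbf x)\},\qquad A_j^s(\mathbf x)=\mathbb I\{\mathbf x^\top\mathbf w_j^s>0\}.$$

The $v_j$ are independent Rademacher signs and are not trained. SGD chooses its indices independently of the data. If $(\mathbf x_s,\widehat y_s,z_s)$ is the example used at step $s$, the update is

$$\mathbf w_j^{s+1}=\mathbf w_j^s+\frac{\eta}{\sqrt k}\,v_j\widehat y_sA_j^s(\mathbf x_s)\,\mathbf x_s\,\mathbb I\{\widehat y_sf_s(\mathbf x_s)<1\}.\tag{1}$$

**Assumption 1** (Small initialization and early horizon)**.** *The initial weights $\mathbf W^0=(\mathbf w_j^0)_{j\le k}$ are IID $\mathcal N(0,\sigma_w^2\mathbf I)$ and independent of all other randomness. The event $\mathcal E_{\rm init}=\{\max_j\|\mathbf w_j^0\|\le R_0\}$ has probability at least $1/2$. Moreover, $\sqrt kBR_0\le c_0$ and $T=\lfloor c_1/(\eta B^2)\rfloor$, where $c_0,c_1>0$ and $c_0+c_1<1$.*

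These are the hypotheses of [4, Assumption 2 and Lemma 1], with the constants chosen there and with "high probability" relaxed to $1/2$.

**Loss and signal.** Let $G_0(\mathbf x,\mathbf x')=\frac1k\sum_jA_j^0(\mathbf x)A_j^0(\mathbf x')$. With the weights held fixed, and with $(\mathbf x,\widehat y)$ and $(\mathbf x',\widehat y')$ drawn independently from $Q_z$, define the group loss and the frozen-gate signal by

$$L_z^t\triangleq\mathbb E[\ell_t(\mathbf x,\widehat y)],\qquad h_z\triangleq\mathbb E\big[\widehat y\widehat y'\,\mathbf x^\top\mathbf x'\,G_0(\mathbf x,\mathbf x')\big].\tag{2}$$

The expected one-step decrease is

$$D_z^t\triangleq\mathbb E\big[L_z^t-L_z^{t+1}\mid z_t=z,\ \mathcal E_B,\ \mathbf W^0\big].$$

Both $h_z$ and $D_z^t$ are functions of $\mathbf W^0$. We write $\mathbb E_0$ for expectation over $\mathbf W^0$ given $\mathcal E_{\rm init}$.

**Conventions.** These definitions spell out two conventions used in the proof in [4]. First, the norm bound of $\mathcal E_B$ also applies to the evaluation example. That proof uses this in its (A11) and (A15), and its last step gives the evaluation and SGD examples the same law, which is then $Q_z$. Second, the error is averaged over initialization, which is the source of the probability in [4, Lemma 4]. Section 4 examines what happens without each convention.

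## 3 Early-Stage Loss Dynamics by Monotone Comparison

The argument has two steps. We bound the error on a single example by a count that depends only on the initial weights (Lemma 1), and we average that count (Theorem 1). The comparison between groups follows (Corollary 1). All proofs are in Appendix A.

**One-step comparison.** A neuron is initially active on two inputs exactly when the smaller of its two margins is positive. Only neurons for which this number is close to zero can contribute to the error.

**Lemma 1** (One-step comparison)**.** *Under Assumption 1, suppose that $\mathcal E_B$ and $\mathcal E_{\rm init}$ hold. Let $t\le T-1$, and let $(\mathbf x,\widehat y)$ be any example with $\|\mathbf x\|\le B$. For $\mathbf x,\mathbf x_t\ne0$, put*

$$r\triangleq\frac{(t+1)\eta B}{\sqrt k},\qquad m_j\triangleq\min\Big\{\frac{\mathbf x^\top\mathbf w_j^0}{\|\mathbf x\|},\ \frac{\mathbf x_t^\top\mathbf w_j^0}{\|\mathbf x_t\|}\Big\}.$$

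*Then*

$$\big|\ell_t(\mathbf x,\widehat y)-\ell_{t+1}(\mathbf x,\widehat y)-\eta\,\widehat y\widehat y_t\,\mathbf x^\top\mathbf x_t\,G_0(\mathbf x,\mathbf x_t)\big|\le\frac{\eta B^2}{k}\sum_{j=1}^k\mathbb I\{|m_j|\le r\}.\tag{3}$$

No trained weight appears on the right of (3). We therefore never need to consider how the trajectory depends on the initialization.

**Main dynamics result.** Averaging (3) gives the theorem of [4].

**Theorem 1** (Early-stage loss dynamics)**.** *Under Assumption 1, for every $z\in\{0,1\}$ and every $t\le T-1$,*

$$\mathbb E_0\big|D_z^t-\eta h_z\big|\le 4C\varepsilon_t,\qquad\text{where}\quad\varepsilon_t\triangleq\frac{(t+1)\eta^2B^3}{\sigma_w\sqrt k},\quad C=\sqrt{2/\pi}.\tag{4}$$

*In particular,*

$$\Big|\mathbb E\big[L_z^t-L_z^{t+1}-\eta h_z\mid z_t=z,\ \mathcal E_B,\ \mathcal E_{\rm init}\big]\Big|\le4C\,\frac{(t+1)\eta^2B^3}{\sigma_w\sqrt k}.\tag{5}$$

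Inequality (5) is [4, Theorem 1], and $C$ is the smallest constant allowed by the Gaussian bound (A8) of that paper. Inequality (4) is stronger, since errors at different initializations cannot cancel in it.

**Separation of the groups.** The poisoned group is fitted faster when its signal exceeds the clean signal by enough.

**Corollary 1** (Poisoned versus clean decrease)**.** *In the setting of Theorem 1, if $\eta\,\mathbb E_0[h_1-h_0]>8C\varepsilon_t$, then $\mathbb E_0D_1^t>\mathbb E_0D_0^t$. Moreover, for any $\rho\in(0,1)$, with probability at least $1-\rho$ given $\mathcal E_{\rm init}$,*

$$\big|D_1^t-D_0^t-\eta(h_1-h_0)\big|\le8C\varepsilon_t/\rho .$$

The second statement concerns the realized network and its realized signals.

## 4 From Bounded Inputs to the Full Population

One can also read the theorem of [4] with training conditioned on $\mathcal E_B$, but with the loss and signal taken under the untruncated law. Let $\overline h_z$ and $\overline D_z^t$ be the quantities obtained by using $P_z$ in place of $Q_z$ in (2). The hinge need not be active on such inputs, so the proof in [4] does not cover this reading. A tail estimate reduces it to Theorem 1.

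**Proposition 1** (Untruncated evaluation)**.** *In the setting of Theorem 1,*

$$\mathbb E_0\big|\overline D_z^t-\eta\overline h_z\big|\le4C\varepsilon_t+3\eta B^2\delta/N .$$

*If $\delta\le N\eta B^2$, then (4) and (5) hold for the untruncated quantities with $C$ replaced by $3$.*

Up to rounding, the condition $\delta\le N\eta B^2$ says that the early stage lasts at most $c_1/\delta$ epochs. The next result shows that the conventions of Section 2 cannot simply be dropped.

**Proposition 2** (Necessity of the conventions)**.** *No universal constant $C$ makes either of the following true under Assumption 1 alone:*

*(a) inequality (5) for the untruncated quantities;*

*(b) $|D_z^t-\eta h_z|\le4C\varepsilon_t$ for almost every initialization in $\mathcal E_{\rm init}$.*

Both propositions are proved in Appendix B. Neither is used in the proof of Theorem 1.

## 5 Discussion and Limitations

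**Scope of the argument.** Lemma 1 uses nothing about the data except the norm bound. It applies equally when the evaluation example and the SGD example belong to different groups. The comparison also does not need binary gates: Remark A1 obtains the same constant for leaky ReLU and for smooth convex activations, where there are no gate flips to count.

**Limitations.** As in [4], the estimate is informative only while the displacement $r$ is small compared with $\sigma_w$. It does not determine the sign of $h_1-h_0$, and it says nothing about later training or fine-tuning.

## A Proofs of the Main Results

### A.1 Proof of Lemma 1

*Proof.* By (1), each step moves a weight by at most $\eta B/\sqrt k$, so

$$\|\mathbf w_j^s-\mathbf w_j^0\|\le r\qquad\text{for all }s\le t+1.\tag{A1}$$

At these times, $|f_s|\le\sqrt kB(R_0+r)\le c_0+c_1<1$ on the ball of radius $B$. Hence the hinge is active at both $\mathbf x$ and $\mathbf x_t$.

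Let $\lambda_j$ be the slope of the chord of $\mathrm{ReLU}$ from $\mathbf x^\top\mathbf w_j^t$ to $\mathbf x^\top\mathbf w_j^{t+1}$, with $\lambda_j=A_j^t(\mathbf x)$ if the two points coincide. By convexity, $\lambda_j$ lies between $A_j^t(\mathbf x)$ and $A_j^{t+1}(\mathbf x)$. By (1) and $v_j^2=1$,

$$\ell_t(\mathbf x,\widehat y)-\ell_{t+1}(\mathbf x,\widehat y)=\frac{\widehat y}{\sqrt k}\sum_jv_j\lambda_j\,\mathbf x^\top(\mathbf w_j^{t+1}-\mathbf w_j^t)=\eta\,\widehat y\widehat y_t\,\mathbf x^\top\mathbf x_t\cdot\frac1k\sum_j\lambda_jA_j^t(\mathbf x_t).\tag{A2}$$

If $m_j>r$, then by (A1) the gates of neuron $j$ at both $\mathbf x$ and $\mathbf x_t$ equal $1$ at all times $s\le t+1$. If $m_j\le-r$, one of them equals $0$ at all these times. Thus

$$\mathbb I\{m_j>r\}\ \le\ \lambda_jA_j^t(\mathbf x_t)\ \le\ \mathbb I\{m_j>-r\}.\tag{A3}$$

The frozen product $A_j^0(\mathbf x)A_j^0(\mathbf x_t)=\mathbb I\{m_j>0\}$ lies between the same bounds. The two products therefore differ by at most $\mathbb I\{|m_j|\le r\}$. Since $|\mathbf x^\top\mathbf x_t|\le B^2$, (3) follows from (A2). □

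### A.2 Proof of Theorem 1

*Proof.* Condition on $z_t=z$ and $\mathcal E_B$, and draw $(\mathbf x,\widehat y)\sim Q_z$ independently. Then $(\mathbf x,\widehat y)$ and $(\mathbf x_t,\widehat y_t)$ are IID with law $Q_z$, have nonzero inputs almost surely, and are independent of $\mathbf W^0$. So $D_z^t-\eta h_z$ is the mean, given $\mathbf W^0$, of the expression inside the absolute value in (3).

Given the two inputs, $m_j$ is the minimum of two $\mathcal N(0,\sigma_w^2)$ variables. Each falls in $[-r,r]$ with probability at most $2r/(\sqrt{2\pi}\sigma_w)=Cr/\sigma_w$, so $\Pr(|m_j|\le r)\le2Cr/\sigma_w$. Conditioning on $\mathcal E_{\rm init}$ at most doubles this probability. Jensen's inequality and (3) now give

$$\mathbb E_0\big|D_z^t-\eta h_z\big|\le\eta B^2\cdot\frac{4Cr}{\sigma_w}=4C\varepsilon_t .$$

This is (4). Moving the absolute value outside the expectation gives (5). □

**Remark A1** (Other activations)**.** Replace ReLU by any convex, nondecreasing, $1$-Lipschitz function vanishing at $0$. Let $g$ be its left derivative and set $A_j^s(\mathbf x)=g(\mathbf x^\top\mathbf w_j^s)$. The argument through (A2) is unchanged. The function

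$$H(u)=g(\mathbf x^\top\mathbf w_j^0+u\|\mathbf x\|)\;g(\mathbf x_t^\top\mathbf w_j^0+u\|\mathbf x_t\|)$$

is nondecreasing, and both $\lambda_jA_j^t(\mathbf x_t)$ and the frozen product $H(0)$ lie in $[H(-r),H(r)]$. Since $0\le g\le1$, the length of this interval is at most the sum of the increments of the two factors. Each increment has mean at most $Cr/\sigma_w$, by the Gaussian density bound and $\int[g(a+c)-g(a-c)]\,da\le2c$. So Theorem 1 holds with the same constant.

### A.3 Proof of Corollary 1

*Proof.* Adding (4) for the two groups gives $\mathbb E_0|D_1^t-D_0^t-\eta(h_1-h_0)|\le8C\varepsilon_t$. The first claim follows from Jensen's inequality and the second from Markov's inequality. □

## B Truncation and the Role of the Conventions

For a law $\nu$ on examples, put $\mathbf b_\nu(\mathbf w)=\mathbb E_\nu[\widehat y\,\mathbf x\,\mathbb I\{\mathbf x^\top\mathbf w>0\}]$. The two examples in (2) are independent, so the signal computed under $\nu$ equals $\frac1k\sum_j\|\mathbf b_\nu(\mathbf w_j^0)\|^2$. This identity also appears in [4, Lemma A4].

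### B.1 Proof of Proposition 1

*Proof.* Write $P=P_z$ and $Q=Q_z$. A standard Gaussian vector $\mathbf g\in\mathbb R^d$ satisfies $\Pr(\|\mathbf g\|>\sqrt d+u)\le e^{-u^2/2}$ for $u\ge0$ [3, Theorem 5.6]. Since $\sqrt{2\log(4N/\delta)}\ge1$, this gives

$$P(\|\mathbf x\|>B+\sigma u)\le\frac{\delta}{4N}e^{-u},\qquad\text{and hence}\qquad\mathbb E_P\big[\|\mathbf x\|\,\mathbb I\{\|\mathbf x\|>B\}\big]\le\frac{(B+\sigma)\delta}{4N}\le\frac{B\delta}{2N}.$$

For any scalar or vector function $\psi$ with $\|\psi(\mathbf x,\widehat y)\|\le\|\mathbf x\|$, it follows that

$$\|\mathbb E_P\psi-\mathbb E_Q\psi\|=\big\|\mathbb E_P[\psi\,\mathbb I\{\|\mathbf x\|>B\}]-P(\|\mathbf x\|>B)\,\mathbb E_Q\psi\big\|\le B\delta/N.\tag{A4}$$

The hinge and ReLU are $1$-Lipschitz, so on $\mathcal E_B$ we have $|\ell_t-\ell_{t+1}|\le\eta B\|\mathbf x\|$ at every input. By (A4), $|\overline D_z^t-D_z^t|\le\eta B^2\delta/N$. Inequality (A4) also gives $\|\mathbf b_P-\mathbf b_Q\|\le B\delta/N$. Both vectors have norm at most $B$, so $|\overline h_z-h_z|\le2B^2\delta/N$. Together with (4), this proves the first claim.

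Considering one coordinate of one initial weight gives $1/2\le\Pr(\mathcal E_{\rm init})\le R_0/\sigma_w$. Thus $\sigma_w\sqrt kB\le2$, and so $\varepsilon_t\ge\eta^2B^4/2$. If $\delta\le N\eta B^2$, the extra term is at most $3\eta^2B^4\le6\varepsilon_t$. The second claim follows from $4\sqrt{2/\pi}+6\le12$. □

### B.2 Proof of Proposition 2

*Proof.* Take $k=1$, $t=0$, $z=1$, $\widetilde y=1$ and $\sigma>0$, and write $P=P_1$ and $Q=Q_1$. Suppose first that $\mu_{\rm s}=\mu_{\rm tr}=0$. Both input laws are then rotation invariant. Hence $\mathbb E_Q\mathbf x=0$ and $\mathbf b_\nu(\mathbf w)=\kappa\,(\mathbb E_\nu\|\mathbf x\|)\,\mathbf w/\|\mathbf w\|$ for $\nu\in\{P,Q\}$, where $\kappa>0$ depends only on $d$. Since $\mathbb E_P\|\mathbf x\|>\mathbb E_Q\|\mathbf x\|>0$, there is $\gamma>0$ such that, in every direction $\mathbf w$,

$$\|\mathbf b_P\|^2-\mathbf b_P^\top\mathbf b_Q>\gamma,\qquad\|\mathbf b_Q\|^2-\tfrac12(\mathbb E_Q\mathbf x)^\top\mathbf b_Q>\gamma.\tag{A5}$$

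By continuity and compactness of the sphere, (A5) persists for small positive $\mu_{\rm s},\mu_{\rm tr}$. Fix such values.

*Part (a).* Put $\mathbf w_1^0=\sigma_w\mathbf g$, $R_0=2\sqrt d\,\sigma_w$ and $\eta=\sigma_w^2$, and let $\sigma_w\to0$. Eventually Assumption 1 holds and $T\ge1$. For fixed $\mathbf g,\mathbf x,\mathbf x_0$ with $\mathbf g^\top\mathbf x\ne0$, the hinge is eventually active and the gate at $\mathbf x$ does not change. Thus $(\ell_0-\ell_1)/\eta\to\mathbf x^\top\mathbf x_0\,G_0(\mathbf x,\mathbf x_0)$, and this ratio is dominated by $B\|\mathbf x\|$. Since $\mathbf x\sim P$ and $\mathbf x_0\sim Q$,

$$\mathbb E_0\big[\overline D_1^0/\eta-\overline h_1\big]\to\mathbb E_0\big[\mathbf b_P^\top\mathbf b_Q-\|\mathbf b_P\|^2\big]\le-\gamma .$$

On the other hand, $\varepsilon_0/\eta=\sigma_wB^3\to0$.

*Part (b).* Fix admissible $\sigma_w$ and $R_0$. Given $C$, choose $\eta$ so small that $T\ge1$ and $4C\varepsilon_0<\eta\gamma$. Let $\mathbf w_1^0\to0$ along any ray. Then $f_0\to0$ and

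$$f_1(\mathbf x)\to\eta\,v_1\mathrm{ReLU}(v_1\mathbf x^\top\mathbf x_0)\,A_1^0(\mathbf x_0).$$

The mean of this limit over $v_1$ is $\frac\eta2\,\mathbf x^\top\mathbf x_0\,A_1^0(\mathbf x_0)$. Hence $D_1^0\to\frac\eta2(\mathbb E_Q\mathbf x)^\top\mathbf b_Q<\eta h_1-\eta\gamma$. The bound therefore fails on an initial segment of every ray, a set of positive probability. □

## C Detailed Related Work

**The original proof.** The proof in [4] occupies the second half of its Appendix A.1 and its Appendices A.4 and A.5. It shares three elementary facts with ours: the displacement bound, the resulting activity of the hinge, and the bound on a Gaussian density. The table lists its other steps, with the equation numbers of [4].

| Step in [4] | Present proof |
|---|---|
| Gate-flip probabilities along the trajectory (Lemma 4), used at two times and on two inputs | One probability, concerning the initial weight only |
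| The ReLU residual, its case analysis and its sum over neurons, (A12)–(A15) | Not needed, since the chord identity is exact |
| Flips between times $t$ and $t+1$, bounded by passing through time $0$, (A16) | Not needed |
| The time-$t$ gating factor $G_t$ and its comparison with $G_0$, (A10) and (A17) | Not needed |

**Analyses near initialization.** The discrete-time arguments of Du et al. [5] and Arora et al. [2] have the same two parts as [4]: a term from neurons that may change sign, and a perturbation bound for the Gram matrix. Oymak and Soltanolkotabi [7, 8] write the step exactly through an averaged Jacobian, and then control it with Jacobian perturbation bounds. Allen-Zhu, Li and Song [1] use ReLU chord slopes, split into the current gate and a sparse correction. The comparison (A3) bounds the product of the chord slope and the gate directly.

**Linearization bounds.** One could instead compare the network with its linearization at initialization, as in Telgarsky's notes [9], and subtract the estimates at times $t$ and $t+1$. With displacement $r$ per neuron, each estimate has error of order $\sqrt kBr^2/\sigma_w=(t+1)\varepsilon_t$. Subtracting them therefore loses a factor of $t+1$, and the gate in the SGD update still needs separate treatment. Comparing the increment itself avoids both difficulties.
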